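\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Dl}{\mathcal{D}_\lambda}
\newcommand{\Dk}{\mathcal{D}_\lambda^{(k)}}
\newcommand{\BX}{B_{\mathcal{X}}}
\newcommand{\BD}{B_{\mathcal{D}}}

\title{Maximal Deviations in Sparse Similarity Learning:\\
A Corrected Bound and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse similarity functions can be learned from data with very many features.
The main theorem of Liu and Bellet (2019) bounds their generalization error in
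terms of $\ln k$, where $k$ is the number of rank-one bases in use, with no
dependence on the dimension $d$. In this paper, we show that this theorem is
false as stated, so that it has no proof at full strength, and we give a short
proof of a corrected version. The original inequality holds, with its original
constants, when $k\ge d^{1/6}$ and the loss at zero obeys a bound that the
original proof takes for granted. Neither condition can be dropped, and the
first is optimal up to the value of the exponent. For data with $s$ nonzero
features on average, $k$ of order $s^{1/6}$ suffices in every dimension. The
argument rests on one replacement inequality, proved in a few lines, and uses
no probabilistic tool beyond the inequalities of Jensen and Markov.
\end{abstract}

\section{Introduction}

Text, molecules and user histories are often described by far more features
than there are training examples. A bilinear similarity $x^\top Mx'$ on such
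data has $d^2$ parameters, and it can only be expected to generalize if $M$ is
constrained. \citet{LB} take $M$ to be a convex combination of rank-one bases,
each involving two features, which a Frank-Wolfe algorithm adds one at a time.
Their Theorem~1 asserts that, over all combinations of $k$ bases, the expected
risk exceeds the empirical risk on $n$ points by at most a term of order
$\sqrt{\ln k/n}$ plus a confidence term.

This assertion is false. The bases are chosen after the data are seen, and
when $d$ is large a single basis can fit random labels perfectly. The statement
therefore has to be corrected before its proof can be simplified.

In this paper, we do both. We prove a deviation bound that is uniform over the
whole feasible domain. It yields the inequality of Liu and Bellet, constants
included, once $k$ is replaced by $\max(k,d^{1/6})$ and the value of the loss
at zero is accounted for. Counterexamples show that both changes are needed.
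For sparse data, which motivated their method, the dependence on $d$ can be
removed after all.

The usual proof of a bound of this type passes through McDiarmid's inequality,
Hoeffding's blocks, symmetrization with a ghost sample, the contraction lemma
and a maximal inequality. Ours keeps the blocks and otherwise works directly
with an exponential moment. Inside it, each centered loss is replaced by a
linear function with a random sign, and a linear function is maximized at a
basis. The complete proof consists of Lemma~\ref{lem:replace} and
Appendices~\ref{app:tech} and~\ref{app:main}. It imports no concentration,
symmetrization or contraction theorem.

Section~\ref{sec:related} discusses earlier work and the ideas we take from it.
Section~\ref{sec:approach} sets up the problem and proves the replacement
inequality. Section~\ref{sec:gen} states the bounds and the counterexamples,
and Section~\ref{sec:conclusion} lists what remains open.

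\section{Background and Related Work}
\label{sec:related}

We first describe the closest bounds (Section~\ref{sec:rel-bounds}), and then
the origin of the techniques (Section~\ref{sec:rel-tools}).

\subsection{Generalization Bounds}
\label{sec:rel-bounds}

\paragraph{Metric and similarity learning.}
The closest work is that of \citet{CGY}, who obtain the rate $\sqrt{\ln d/n}$
for pairwise losses under $L_1$ regularization by the five steps listed above.
\citet{LB} follow the same steps for triplets, with the finite class lemma of
\citet{Massart} as the maximal inequality. Once repaired, their argument also
gives $\sqrt{\ln d/n}$. This rate is thus not new; what we add is a more
elementary proof and the range of validity of their statement. We know of no
earlier correction of it.

\paragraph{Dimension-free bounds.}
For linear predictors in an $L_1$ ball with features bounded by one,
\citet{MP} show that $\ln d$ can be replaced by $\ln\E\|x\|_2^2$. Our result on
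sparse data is an instance of their phenomenon. They use the bounded difference
inequality and integrate tails, while we change one step of the main proof.

\subsection{Comparison Inequalities}
\label{sec:rel-tools}

Averaging over permutations inside an exponential moment is due to
\citet{Hoeffding}. \citet{CLV} apply it to suprema of $U$-statistics, and then
use symmetrization and bounded differences. Contraction inside an exponential
moment is also an established device \citep[see e.g.][]{BC,GRS,KRV}. It is
normally justified by Theorem~4.12 of \citet{LT}, whose proof goes through a
case analysis.

In substance, our Lemma~\ref{lem:replace} is that theorem combined with
symmetrization \citep{GZ}, for one summand and for the exponential function.
Its proof needs neither cases nor a ghost sample. It joins the two-maximizer
argument for contraction in expectation \citep{MZ,SSBD} to the simplest
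instance of weak majorization \citep{MOA}. We have not seen it arranged in this
way, but each ingredient is classical. Finally, bounding a maximum of
exponentials by their sum is the idea behind the finite class lemma.

\section{Proposed Approach}
\label{sec:approach}

We recall the setting and the original claim in Section~\ref{sec:form}, and
prove our main tool in Section~\ref{sec:replace}.

\subsection{Problem Formulation}
\label{sec:form}

Throughout, $d\ge2$, $n\ge3$, $\lambda>0$, $\delta\in(0,1)$ and
$m=\lfloor n/3\rfloor$. We write $\ip{\cdot,\cdot}$ for the Frobenius inner
product, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the entrywise norms.

\paragraph{Feasible domain.}
The \emph{bases} are the $d(d-1)$ matrices
$\lambda(e_i\pm e_j)(e_i\pm e_j)^\top$ with $i<j$. Their convex hull is $\Dl$,
and $\Dk\subseteq\Dl$ is the set of convex combinations of at most $k$ bases.
Every $M\in\Dl$ has $\|M\|_1\le4\lambda$.

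\paragraph{Risks.}
The sample $S$ consists of $n$ independent points $z=(x,y)$ with law $\mu$ on
$\cX\times\{1,\dots,C\}$, where $\cX\subseteq\R^d$. The loss
$\ell:\R\to[0,\infty)$ is $1$-Lipschitz. For a triplet $\tau=(z,z',z'')$, put
\[
I_\tau=\mathbf 1[y=y'\ne y''],\qquad
A_\tau=I_\tau\,x(x'-x'')^\top,\qquad
L_M(\tau)=I_\tau\,\ell(\ip{A_\tau,M}).
\]
The expected risk $\cL(M)$ is the mean of $L_M(\tau)$ for $\tau\sim\mu^3$. The
empirical risk $\cL_S(M)$ is its average over the $n(n-1)(n-2)$ \emph{sample
triplets}, that is, the ordered triplets from $S$ with distinct indices. If
$p_c$ is the probability of label $c$, then
\begin{equation}
\label{eq:p}
p:=\E I_\tau=\sum_c p_c\cdot p_c(1-p_c)\le\tfrac14 .
\end{equation}

\paragraph{Norms.}
Fix a matrix norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let
\[
\BX=\sup_{x,x',x''\in\cX}\|x(x'-x'')^\top\|\in(0,\infty),\qquad
\BD=\sup_{M\in\Dk}\|M\|_* .
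\]
The second supremum is attained at a basis, so it does not depend on $k$. As in
\citet[Appendix~B]{LB}, the entries of $x(x'-x'')^\top$ are taken to be at most
$\BX$ in absolute value. This is automatic for the infinity, Frobenius and
spectral norms. For all $\tau$ and all $M\in\Dl$ we then have
\begin{equation}
\label{eq:rho}
|\ip{A_\tau,M}|\le\rho:=\BX\min(4\lambda,\BD).
\end{equation}

\paragraph{The original claim.}
Theorem~1 of \citet{LB} states that for every $1\le k\le2d(d-1)$, with
probability at least $1-\delta$,
\begin{equation}
\label{eq:LB}
\sup_{M\in\Dk}[\cL(M)-\cL_S(M)]\le
16\lambda\BX\sqrt{\frac{2\ln k}{m}}+3\BX\BD\sqrt{\frac{2\ln(2/\delta)}{n}} .
\end{equation}

\subsection{Replacement Inequality}
\label{sec:replace}

Fix a nonempty compact set $\cK$ of matrices. For a continuous function
$F:\cK\to\R$, define
\[
\Psi(F)=\max_{M\in\cK}e^{F(M)} .
\]
As a maximum of convex functionals, $\Psi$ is convex. The next lemma allows us
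to trade a centered loss inside $\Psi$ for a linear function.

\begin{lemma}[Replacement]
\label{lem:replace}
Let $\phi:\R\to\R$ be $1$-Lipschitz with $\phi(0)=0$. Let $A$ be a bounded
random matrix, $\sigma$ an independent uniform sign, and $t>0$. Put
$a(M)=t\ip{A,M}$ and $g(M)=t\phi(\ip{A,M})$. For every fixed continuous $F$,
\[
\E\,\Psi(F+\E g-g)\le\E\,\Psi(F+2\sigma a).
\]
\end{lemma}

\begin{proof}
Let $u_\pm=\Psi(F\pm2g)$ and $v_\pm=\Psi(F\pm2a)$. By convexity and Jensen's
inequality,
\[
\E\,\Psi(F+\E g-g)\le\tfrac12\Psi(F+2\E g)+\tfrac12\E\,\Psi(F-2g)
\le\tfrac12\E[u_++u_-].
\]
It thus suffices to show that $u_++u_-\le v_++v_-$ for each value of $A$. We
have
\[
\max(u_+,u_-)=\max_{M}e^{F(M)+2|g(M)|},\qquad
u_+u_-=\max_{M,M'}e^{F(M)+F(M')+2|g(M)-g(M')|},
\]
the second because $M$ and $M'$ can be exchanged. The same identities hold with
$v_\pm$ and $a$ in place of $u_\pm$ and $g$. Since $|g|\le|a|$ and
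$|g(M)-g(M')|\le|a(M)-a(M')|$, we get $u_\pm\le v:=\max(v_+,v_-)$ and
$u_+u_-\le v_+v_-$. Expanding $(v-u_+)(v-u_-)\ge0$ now gives
\[
u_++u_-\le v+\frac{u_+u_-}{v}\le v+\frac{v_+v_-}{v}=v_++v_- . \qedhere
\]
\end{proof}

\section{Generalization Analysis}
\label{sec:gen}

We now determine when \eqref{eq:LB} holds (Section~\ref{sec:main}) and show
that it can fail otherwise (Section~\ref{sec:counter}).

\subsection{Main Results}
\label{sec:main}

Applying Lemma~\ref{lem:replace} once for each of $m$ disjoint triplets leads
to our main bound.

\begin{theorem}[Maximal deviations]
\label{thm:main}
Let $\cK$ be the convex hull of $N$ fixed bases, for instance $\cK=\Dl$ with
$N=d(d-1)$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\sup_{M\in\cK}[\cL(M)-\cL_S(M)]\le
\rho\sqrt{\frac{8\ln(2N/\delta)}{3m}}+\ell(0)\sqrt{\frac{\ln(2/\delta)}{2m}} .
\end{equation}
\end{theorem}
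\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

Giving up McDiarmid's inequality normally worsens the constant in the
confidence term. We make up for this with \eqref{eq:p}, which says that
$A_\tau$ vanishes most of the time. When the data are sparse, a typical entry
of $A_\tau$ vanishes far more often still, and the dimension drops out.

\begin{prop}[Sparse data]
\label{prop:sparse}
Let $\|\cdot\|=\|\cdot\|_\infty$, and suppose that the expected number of
nonzero entries of $x$ is at most $s$, where $s\ge1$. Then \eqref{eq:main}
holds with probability at least $1-\delta$ for $\cK=\Dl$ and $N=12s^2$.
\end{prop}
\begin{proof}
Given in Appendix~\ref{app:sparse}.
\end{proof}

The constants in \eqref{eq:main} are small enough to return those of
\eqref{eq:LB} whenever $N\le k^{12}$.

\begin{cor}[Corrected form of the original bound]
\label{cor:LB}
Let $k\ge1$ be real and $G=\max(\BX\BD,\ell(0))$. With probability at least
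$1-\delta$,
\begin{equation}
\label{eq:corrected}
\sup_{M\in\cK}[\cL(M)-\cL_S(M)]\le
16\lambda\BX\sqrt{\frac{2\ln k}{m}}+3G\sqrt{\frac{2\ln(2/\delta)}{n}}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $\cK=\Dl$ and $k\ge d^{1/6}$;
\item[(ii)] $\cK=\Dl$, the assumptions of Proposition~\ref{prop:sparse} hold,
and $k^{12}\ge12s^2$;
\item[(iii)] $\cK$ is the convex hull of at most $k$ bases fixed before $S$ is
drawn.
\end{itemize}
In particular, if $\ell(0)\le\BX\BD$, then \eqref{eq:LB} holds exactly as
written in cases (i) and (ii).
\end{cor}
\begin{proof}
Given in Appendix~\ref{app:cor}.
\end{proof}

Since $\Dk\subseteq\Dl$, case (i) covers every $\Dk$ if $\ln k$ is replaced by
$\ln\max(k,d^{1/6})$. Case (iii) is the situation that the original argument
actually addresses. The conditions are mild in practice. Take $\cX=[0,1]^d$,
the infinity norm and a loss with $\ell(0)=1/2$, as Liu and Bellet do. Then
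$\ell(0)\le\BX\BD$ means $\lambda\ge1/8$. With a million features, (i) asks for
$k\ge10$. With $s\le1000$, (ii) holds for all $k\ge4$ in any dimension.

\subsection{Counterexamples}
\label{sec:counter}

The original proof has two gaps. First, Lemma~1 of \citet{LB} applies the
finite class lemma to $k$ bases, although the supremum over $\Dk$ also ranges
over the choice of these bases. Indeed, a linear function has the same maximum
on $\mathcal D_\lambda^{(1)}$ as on $\Dl$. Second, their Section~4.1 bounds
$\ell(\ip{x(x'-x'')^\top,M})$ by $\BX\BD$. For $x'=x''$ this reads
$\ell(0)\le\BX\BD$, which does not follow from the Lipschitz property.

Each gap makes the statement fail in their own example. Let $\cX=[0,1]^d$ with
the infinity norm, so that $\BX=1$ and $\BD=4\lambda$. Let $\ell$ be the
smoothed hinge loss: $\ell(u)$ equals $1/2-u$ for $u\le0$, $(1-u)^2/2$ for
$0\le u\le1$, and $0$ for $u\ge1$.

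\begin{prop}[Both corrections are needed]
\label{prop:counter}
In this setting, let $\mu$ be uniform on $\{0,1\}^d\times\{1,2\}$.
\begin{itemize}
\item[(a)] Let $\lambda=1$, $\delta=1/2$, $n=\lfloor\log_2d\rfloor-2$ and
$\gamma=10^{-5}$. For all large $d$ and all $1\le k\le d^\gamma$, inequality
\eqref{eq:LB} fails with probability at least $0.96$.
\item[(b)] Let $n=3$ and $\delta=1/8$. For any $d$ and $k$, and all small
enough $\lambda$, inequality \eqref{eq:LB} fails with probability at least
$1/4$.
\end{itemize}
\end{prop}
\begin{proof}
Given in Appendix~\ref{app:counter}.
\end{proof}

In (a) the condition $\ell(0)\le\BX\BD$ is met. Hence \eqref{eq:LB} can hold
for all distributions and sample sizes only if $k$ grows as a power of $d$,
which is the form of condition (i).

\section{Concluding Remarks}
\label{sec:conclusion}

The maximal deviation bound of Liu and Bellet is false in general, but a short
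argument proves it under two mild conditions. Its independence of the dimension
can be recovered from the sparsity of the data, whereas the sparsity of the
similarity alone does not provide it.

Two questions remain. The best exponent in condition (i) lies between $10^{-5}$
and $1/6$, and we have not tried to locate it. Also, Liu and Bellet deduce from
\eqref{eq:LB} an excess risk bound for the Frank-Wolfe iterates. Our
counterexamples invalidate that deduction for small $k$ or small $\lambda$.
They do not settle the bound itself, which contains an additional optimization
term.

\appendix

\section{Technical Lemma}
\label{app:tech}

From now on, $\tau_1,\dots,\tau_m$ are triplets with law $\mu^3$ and
$\sigma_1,\dots,\sigma_m$ are uniform signs, all independent. The following
reduction to independent triplets is the argument of \citet{Hoeffding}.

\begin{lemma}[Blocks]
\label{lem:blocks}
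Let $\xi_\tau(M)$ be bounded, measurable in $\tau$ and continuous in $M\in\cK$,
and let $U$ be the average of $\xi_\tau$ over the sample triplets. Suppose that
$N\ge1$ and $c>0$ satisfy $\E\,\Psi(t\sum_i\xi_{\tau_i})\le Ne^{mct^2}$ for all
$t>0$. Then $\max_{\cK}U\le2\sqrt{c\ln(2N/\delta)/m}$ with probability at least
$1-\delta/2$.
\end{lemma}

\begin{proof}
Reorder $S$ by a permutation $\pi$ and cut its first $3m$ points into triplets
$\tau^\pi_1,\dots,\tau^\pi_m$. For fixed $\pi$, these have the joint law of
$\tau_1,\dots,\tau_m$. As $\pi$ varies, each $\tau_i^\pi$ visits all sample
triplets equally often, so $mU$ is the average over $\pi$ of
$\sum_i\xi_{\tau_i^\pi}$. By convexity, $\E\,\Psi(tmU)\le Ne^{mct^2}$. Markov's
inequality with $t=\epsilon/(2c)$ gives
$\Prob(\max_{\cK}U>\epsilon)\le Ne^{-m\epsilon^2/(4c)}$, which equals
$\delta/2$ at the stated threshold.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
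\label{app:main}

\begin{proof}
Let $\phi=\ell-\ell(0)$, so that
$L_M(\tau)=\phi(\ip{A_\tau,M})+\ell(0)I_\tau$. Then $\cL-\cL_S$ is the average
over the sample triplets of $\xi_\tau+\ell(0)(p-I_\tau)$, where
\[
\xi_\tau(M)=\E\,\phi(\ip{A_{\tau_1},M})-\phi(\ip{A_\tau,M}).
\]
Fix $t>0$. For $i=1,\dots,m$ in turn, replace $t\xi_{\tau_i}$ by
$2t\sigma_i\ip{A_{\tau_i},\cdot}$. Each step is Lemma~\ref{lem:replace},
applied conditionally on $(\tau_j,\sigma_j)_{j\ne i}$ with $F$ the current sum
of the other $m-1$ terms. This gives
\begin{equation}
\label{eq:linear}
\E\,\Psi\Big(t\sum_i\xi_{\tau_i}\Big)\le
\E\max_{M\in\cK}\exp\Big(2t\sum_i\sigma_i\ip{A_{\tau_i},M}\Big).
\end{equation}
The exponent is linear in $M$, so the maximum is attained at one of the $N$
bases $B$ and is at most the sum over them. By \eqref{eq:p} and \eqref{eq:rho},
$|\ip{A_{\tau_1},B}|$ is at most $\rho$ and is nonzero with probability at most
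$1/3$. By independence, \eqref{eq:linear} is therefore at most
\begin{equation}
\label{eq:cosh}
\sum_B\big(\E\cosh(2t\ip{A_{\tau_1},B})\big)^m
\le N\big(\tfrac23+\tfrac13\cosh(2t\rho)\big)^m\le Ne^{2m\rho^2t^2/3}.
\end{equation}
The last step is $\frac23+\frac13\cosh u\le e^{u^2/6}$, which holds term by
term in the power series because $(2j)!\ge2^jj!\,3^{j-1}$ for $j\ge1$. Thus
Lemma~\ref{lem:blocks} applies to $\xi_\tau$ with $c=2\rho^2/3$, and yields the
first term of \eqref{eq:main}.

It also applies to the constant functions $p-I_\tau$, with $N=1$ and $c=1/8$,
since
\[
\E e^{t(p-I_{\tau_1})}=e^{tp}\big(1+p(e^{-t}-1)\big)
\le e^{p(t+e^{-t}-1)}\le e^{pt^2/2}\le e^{t^2/8}.
\]
After multiplication by $\ell(0)$ this yields the second term. The two bounds
hold together with probability at least $1-\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sparse}}
\label{app:sparse}

\begin{proof}
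Only step \eqref{eq:cosh} changes: we must bound \eqref{eq:linear} by $12s^2R$,
where $R=e^{2m\rho^2t^2/3}$. Here $\rho=4\lambda\BX$. Let
$W=8\lambda t\sum_i\sigma_iA_{\tau_i}$. Since $\|M\|_1\le4\lambda$, the maximum
in \eqref{eq:linear} is at most
\[
e^{\|W\|_\infty}\le2\cosh\|W\|_\infty\le2+2\sum_{j,l}(\cosh W_{jl}-1).
\]
Let $q_{jl}\le1/3$ be the probability that entry $(j,l)$ of $A_{\tau_1}$ is
nonzero. As $x$ is independent of $x'-x''$, we have
$\sum_{j,l}q_{jl}\le s\cdot2s$. Put $h=\cosh(2t\rho)-1$. The variable $W_{jl}$
is a sum of $m$ independent symmetric terms bounded by $2t\rho$, so
\[
\E\cosh W_{jl}-1=\E e^{W_{jl}}-1\le(1+q_{jl}h)^m-1
\le3q_{jl}\big((1+h/3)^m-1\big)\le3q_{jl}(R-1).
\]
The middle inequality is the convexity of $q\mapsto(1+qh)^m-1$ on $[0,1/3]$,
and the last is the final step of \eqref{eq:cosh}. Summing over $(j,l)$ bounds
\eqref{eq:linear} by $2+12s^2(R-1)\le12s^2R$.
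\end{proof}

\section{Proof of Corollary~\ref{cor:LB}}
\label{app:cor}

\begin{proof}
If $n\le36$, then \eqref{eq:corrected} holds for every sample, because
\[
\cL(M)-\cL_S(M)\le\cL(M)\le p(\ell(0)+\rho)\le G/2\le3G\sqrt{(2\ln2)/n}.
\]
If $n>36$, then $n\le3m+2\le3.2m$. In each of the three cases, \eqref{eq:main}
is available with $N\le k^{12}$. By subadditivity of the square root, its
right-hand side is at most
\[
4\rho\sqrt{\frac{2\ln k}{m}}
+\Big(\sqrt{8/3}+\sqrt{1/2}\Big)\,G\sqrt{\frac{3.2\ln(2/\delta)}{n}} .
\]
It remains to use $\rho\le4\lambda\BX$ and
$3.2\,(\sqrt{8/3}+\sqrt{1/2})^2<3.2\cdot5.5<18$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
Labels are independent of features, $p=1/4$, and $x(x'-x'')^\top$ has mean
zero. Since $\ell$ is convex, Jensen's inequality gives
$\cL(M)\ge\ell(0)/4=1/8$ for every $M$. The left-hand side of \eqref{eq:LB} is
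therefore at least $1/8$ whenever some basis has empirical risk zero.

(a) Condition on the labels. For each $c\in\{1,2\}$, the $d$ features
independently coincide with $\mathbf 1[y=c]$ on the whole sample with
probability $2^{-n}$. As $d\ge2^{n+2}$, with probability at least
$1-2e^{-4}>0.96$ some feature $i$ does so for $c=1$ and some feature $j$ does
so for $c=2$. Then $i\ne j$, and on the sample $x_i-x_j$ equals $1$ for label
$1$ and $-1$ for label $2$. The basis $B=(e_i-e_j)(e_i-e_j)^\top$ thus satisfies
\[
\ip{A_\tau,B}=(x_i-x_j)\big((x'_i-x'_j)-(x''_i-x''_j)\big)=2
\]
on every sample triplet with $I_\tau=1$, so that $\cL_S(B)=0$. On the other
hand, $m\sim\ln d/(3\ln2)$ as $d\to\infty$. For $k\le d^\gamma$, the right-hand
side of \eqref{eq:LB} is at most
\[
16\sqrt{\frac{2\gamma\ln d}{m}}+12\sqrt{\frac{2\ln4}{n}}
\;\longrightarrow\;16\sqrt{6\gamma\ln2}<0.11<\tfrac18 .
\]

(b) With probability $1/4$ the three labels agree, and then $\cL_S$ vanishes
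identically. The right-hand side of \eqref{eq:LB} is proportional to $\lambda$,
so it is below $1/8$ when $\lambda$ is small enough.
\end{proof}

\end{document}
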